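\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\QD}{\mathcal{Q}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Esc}{\texttt{Escapes}}
\newcommand{\Trap}{\texttt{Trapped}}
\newcommand{\Unk}{\texttt{Unknown}}

\title{A Short Completeness Proof for the Point Escape Algorithm\\ in Euclidean Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neumann (2025) gave a partial algorithm, in the bit-model of real computation, for deciding
whether the orbit of a point under a continuous map $f\colon\R^d\to\R^d$ leaves a closed set
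$A$. He proved that it halts on exactly those instances whose answer survives all small
perturbations, where $f$ is perturbed among continuous maps and locally uniformly. We give a
short, self-contained proof of his theorem, for the same algorithm and for arbitrary closed
sets. It includes the refinement that only $f$ has to be perturbed when $A\neq\R^d$. The idea
is that an inconclusive stage of the algorithm has already found a path of cubes along which the
point can be made to escape. A single interpolation formula turns this path into an orbit of a
nearby map.

\medskip\noindent
\textbf{Keywords and phrases:} dynamical systems, computable analysis, robust decidability,
pseudo-orbits.
\end{abstract}

\section{Introduction}

Whether a loop terminates, or whether a discrete-time system is safe, often comes down to
whether the orbit $x_0,f(x_0),f^2(x_0),\dots$ ever leaves a given set $A$. For exactly
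specified linear systems this question has a large literature, see \cite{OW15,Tiwari}. In
computable analysis \cite{Weihrauch} the data are instead supplied through approximations, and
an algorithm must answer after reading finitely many of them. It can therefore halt only on
\emph{robust} instances, whose answer is unaffected by small perturbations. An algorithm that
halts on all of these is called \emph{complete}. Complete algorithms are known for several
problems about real linear systems \cite{Neumann21,NT26}.

Neumann \cite{Neumann25} found a complete algorithm for the \emph{Point Escape Problem}, where
$f\colon\R^d\to\R^d$ is any continuous map and $A\subseteq\R^d$ is any closed set. At its
$n^{\text{th}}$ stage, the algorithm replaces $f$ with a directed graph on cubes of side
$2^{-n}$ and explores the cubes that can be reached from $x_0$. If this certifies neither
escape nor confinement, it moves on to a finer grid.

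The completeness proof in \cite{Neumann25}, the only one we know of, goes through \emph{robust
invariants}: compact sets that $f$ maps into their interior. For trapped points it has three
parts.\footnote{Statement numbers refer to the arXiv version of \cite{Neumann25}.} An analysis
of the algorithm shows that a suitable robust invariant forces it to halt (Proposition~12). If
$A$ is compact and there is no such invariant, an escaping perturbation is constructed
(Lemma~13). This is the main part. It builds a sequence of closed layers in $A$, shows by a
packing argument that the sequence is finite, and modifies $f$ inductively, one layer at a
time. A further construction extends the result to unbounded sets (Lemma~14).

We replace these three parts with one short argument, Lemma~\ref{lem:main}. The perturbation
need not be searched for, because the algorithm has done the search. An inconclusive stage on a
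fine grid has reached a cube that is near the complement of $A$, or far from the origin. Choose
a point in each cube along a path to it. Cubes are infinite sets, so these points can be chosen
distinct even if the path crosses itself. Adding one bump to $f$ at each point makes them an
orbit. This shows directly that non-termination implies non-robustness. Termination in the
presence of a robust invariant follows at once, since such an invariant persists under
perturbation. We obtain every assertion of the main theorem \cite[Theorem~15]{Neumann25}, and
we use no result of that paper.

The two devices behind this argument are classical. That paths in a graph of cells are
pseudo-orbits is the basis of Osipenko's symbolic images \cite{Osipenko} and of the approach to
chain recurrence in \cite{KMV}. Asarin and Bouajjani \cite{AB01} and Blanc and Bournez
\cite{BB23} use it to decide reachability for systems that tolerate small noise. Closest in
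spirit is the work of Collins \cite{Collins05,Collins07}, who relates the computability of
reachable sets of set-valued systems to chain reachability and obtains optimal semicomputable
over-approximations. Closing the gaps of a pseudo-orbit by local changes to the map is the
idea of the $C^0$ closing lemma, see \cite{NS75,BFW23}, and Neumann also interpolates near
finitely many points. Our contribution is to apply these devices to the failed run of the
algorithm itself. The routine parts of the proof, Propositions~\ref{prop:correct}
and~\ref{prop:escape}, follow the same lines as in \cite{Neumann25}.

Section~\ref{sec:prelim} fixes the encodings and the meaning of completeness.
Section~\ref{sec:main} recalls the algorithm and proves the theorem. The appendix verifies a
standard fact about the topology of the encodings.

\section{Preliminaries}\label{sec:prelim}

\subsection{Encodings of Points, Functions, and Sets}

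Fix a dimension $d\geq 1$.\footnote{The algorithm is uniform in $d$. For $d=0$ there is just
one instance, on which it plainly halts with the correct answer.} We use the maximum norm
$\norm{\cdot}$ on $\R^d$, with open balls $B(x,r)$, and put $L_r=[-r,r]^d$. The interior of a
set $M$ is $M^\circ$. Let $\QD_n$ be the set of closed cubes of the grid
$2^{-n}\mathbb{Z}^d$, and let $\DD_n$ be the finite set of those that meet $L_{2^n}$. The union
of a set $S$ of cubes is denoted by $|S|$. The following encodings are those of
\cite{Neumann25}.

\begin{definition}\label{def:names}
A \emph{name of a point} $x$ is a sequence of finite sets $X_n\subseteq\QD_n$ with
$x\in|X_n|^\circ$, $|X_{n+1}|\subseteq|X_n|$, and $\diam|X_n|\to0$.

A \emph{name of a continuous map} $f\colon\R^d\to\R^d$ is a sequence of maps $F_n$, each
assigning a finite set $F_n(Q)\subseteq\QD_n$ to every $Q\in\DD_n$, such that:
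\begin{enumerate}
\item[(F1)] $f(Q)\subseteq|F_n(Q)|^\circ$.
\item[(F2)] $|F_{n+1}(Q')|\subseteq|F_n(Q)|$ whenever $Q\in\DD_n$, $Q'\in\DD_{n+1}$, and
$Q'\subseteq Q$.
\item[(F3)] $\diam|F_n(Q_n)|\to0$ for every nested sequence of cubes $Q_n\in\DD_n$, $n\geq m$.
\end{enumerate}

A \emph{name of a closed set} $A$ is a sequence of pairs of finite sets
$I_n,E_n\subseteq\QD_n$ such that $|I_n|$ and $|E_n|$ increase with $n$, and
\[
\bigcup_n|I_n|=\bigcup_n|I_n|^\circ=A^\circ,\qquad
\bigcup_n|E_n|=\bigcup_n|E_n|^\circ=\R^d\setminus A .
\]
\end{definition}

The interiors form increasing open covers. Hence, for every compact set $K$ and all large $n$,
\begin{equation}\label{eq:compact}
K\subseteq A^\circ\ \Rightarrow\ K\subseteq|I_n|^\circ,
\qquad
K\cap A=\emptyset\ \Rightarrow\ K\subseteq|E_n|^\circ .
\end{equation}

For $S\subseteq\QD_n$ we write $F_n(S)=\bigcup_{Q\in S\cap\DD_n}F_n(Q)$. Given names of $f$
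and of a point $x_0$, put
\[
x_i=f^i(x_0),\qquad S_{n,0}=X_n,\qquad S_{n,i+1}=F_n(S_{n,i}).
\]
We need to know that these approximations converge. The first item below is folklore
(cf.~\cite[Lemma~5]{Neumann25}).

\begin{lemma}\label{lem:converge}
Let names of $f$ and $x_0$ be given.
\begin{enumerate}
\item For every $r>0$, the numbers
$\mu_n(r)=\max\{\diam|F_n(Q)| : Q\in\DD_n,\ Q\cap L_r\neq\emptyset\}$ tend to $0$.
\item For every fixed $i$, we have $x_i\in|S_{n,i}|$ for all large $n$, and
$\diam|S_{n,i}|\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Fix $\varepsilon>0$ and $m$ with $2^m\geq r$. For $n\geq m$, call $Q\in\QD_n$ \emph{bad} if
it meets $L_r$ and $\diam|F_n(Q)|\geq\varepsilon$. By (F2), the bad cubes form a forest under
inclusion, with finitely many cubes at each level. By (F3), it has no infinite branch. So it is
finite by K\H{o}nig's lemma.

2. This holds for $i=0$. Assume it for $i$, and let $r=\norm{x_i}+1$. For large $n$ we have
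$x_i\in|S_{n,i}|\subseteq L_r\subseteq L_{2^n}$. By (F1), the set $|S_{n,i+1}|$ then contains
$x_{i+1}$, and each of its points is within $\mu_n(r)$ of $f(|S_{n,i}|)$. Thus
$\diam|S_{n,i+1}|\leq2\mu_n(r)+\diam f(|S_{n,i}|)$, which tends to $0$ as $f$ is continuous at
$x_i$.
\end{proof}

\subsection{Robust Instances and Completeness}\label{sec:complete}

An \emph{instance} is a triple $(f,A,x_0)$ with $f\colon\R^d\to\R^d$ continuous,
$A\subseteq\R^d$ closed, and $x_0\in A$. Its names are the triples of names of its components.
Points carry the Euclidean topology, and maps carry the topology of uniform convergence on
compact sets. Closed sets carry the topology generated by the sets $\{A : K\subseteq A^\circ\}$
and $\{A : K\cap A=\emptyset\}$ with $K$ compact. The resulting topology on instances is the
one induced by the names, and the instances that have a name with a given finite prefix form an
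open set. These standard facts are checked in Appendix~\ref{app:topology}.

Consider a yes-no question about instances. An instance is \emph{robust} if the answer is
constant in a neighbourhood of it. A \emph{decision method} is an algorithm that reads a name
and either runs forever or outputs the correct answer. A halting run reads only a finite
prefix, so a decision method can halt only on robust instances. It is \emph{complete} if it
halts on every name of every robust instance. Its halting set then contains that of any other
decision method.

\section{The Point Escape Problem}\label{sec:main}

\begin{definition}
The point $x_0$ \emph{escapes} $A$ under $f$ if $f^i(x_0)\notin A$ for some $i$. Otherwise it
is \emph{trapped}. The \emph{Point Escape Problem} is to determine, from a name of
$(f,A,x_0)$, which of the two holds. A \emph{robust invariant} for $f$ is a compact set $V$
with $f(V)\subseteq V^\circ$.
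\end{definition}

For the rest of this section we fix an instance $(f,A,x_0)$ and names $(F_n)_n$,
$(I_n,E_n)_n$, $(X_n)_n$ of its components. Within stage $n$ we write $S_i$ for $S_{n,i}$;
this set is called $Q_{n,i}$ in \cite{Neumann25}.

\medskip\noindent
\textbf{The Point Escape Algorithm} \cite[Algorithms~1 and~2]{Neumann25}\textbf{.}
Run the following stage for $n=0,1,2,\dots$, and halt as soon as a stage returns \Esc{} or
\Trap.
\begin{enumerate}
\item If $|X_n|$ meets $|\QD_n\setminus\DD_n|$, return \Unk.
\item Let $O_1=S_1=F_n(X_n)$ and $P_1=\{Q\in S_1 : Q\not\subseteq|E_n|^\circ\}$.
If $S_1\not\subseteq\DD_n$, return \Unk.
\item In round $i=1,2,\dots$, compute
\[
S_{i+1}=F_n(S_i),\quad O_{i+1}=O_i\cup S_{i+1},\quad
P_{i+1}=\{Q\in F_n(P_i) : Q\not\subseteq|E_n|^\circ\},
\]
and perform these tests in order:
\begin{enumerate}
\item If $P_{i+1}=\emptyset$, return \Esc.
\item If $S_{i+1}\not\subseteq\DD_n$, return \Unk.
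\item If $O_{i+1}=O_i$, return \Trap{} if $|O_i|\subseteq|I_n|^\circ$, and \Unk{} otherwise.
\end{enumerate}
\end{enumerate}

Every stage returns, because a round that does not return enlarges $O_i$ within the finite set
$\DD_n$. Note also that $P_i\subseteq S_i$, and that $F_n$ is only ever applied to subsets of
$\DD_n$.

\begin{proposition}\label{prop:correct}
If the algorithm halts, its answer is correct.
\end{proposition}

\begin{proof}
A cube that meets $A$ is not contained in $|E_n|$. So by (F1) and induction, $x_i\in|P_i|$
whenever $P_i$ is computed and $x_1,\dots,x_i\in A$. Hence the answer \Esc{} is correct.

If the answer is \Trap, then $F_n(O_i)=S_2\cup\dots\cup S_{i+1}\subseteq O_i$. By (F1), the set
$V=|O_i|\subseteq A^\circ$ is a robust invariant with $f(x_0)\in V^\circ$. Hence $x_0$ is
trapped.
\end{proof}

\subsection{Completeness}

We begin with the escaping instances.

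\begin{proposition}\label{prop:escape}
If $x_0$ escapes $A$ under $f$, then the algorithm halts.
\end{proposition}

\begin{proof}
Let $N\geq1$ be least with $x_N\notin A$. The points $x_1,\dots,x_N$ are distinct, since a
repetition would make $x_N$ equal to an earlier point of the orbit. Apply
Lemma~\ref{lem:converge}, and apply \eqref{eq:compact} to a small closed ball about $x_N$. For
large $n$, the sets $|S_0|,\dots,|S_N|$ lie in $L_{2^n}$, the sets $S_1,\dots,S_N$ are
non-empty and pairwise disjoint, and $|S_N|\subseteq|E_n|^\circ$. Such a stage passes Steps~1
and~2, and tests (b) and (c) fail in all rounds $i<N$. Since $P_N=\emptyset$, test (a) succeeds
by round $\max\{N-1,1\}$.
\end{proof}

The next lemma reads a perturbation off an inconclusive stage. The auxiliary point $z$ is where
we send an orbit that has left the region in which $f$ must be approximated.

\begin{lemma}\label{lem:main}
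Assume that the algorithm does not halt. Let $r,\varepsilon>0$ and $z\in\R^d$. Then there is a
continuous map $g\colon\R^d\to\R^d$ with $\norm{g(x)-f(x)}<2\varepsilon$ for all $x\in L_r$,
under which the orbit of $x_0$ leaves $A$ or visits $z$.
\end{lemma}

\begin{proof}
The set $K=\{x\in L_r : B(x,\varepsilon)\subseteq A\}$ is a compact subset of $A^\circ$. By
\eqref{eq:compact} and Lemma~\ref{lem:converge}, there is an $n$ with
\[
K\subseteq|I_n|^\circ,\qquad L_r\cup|X_n|\subseteq L_{2^n},\qquad
\mu_n(r)<\varepsilon,\qquad \diam|S_1|<\varepsilon .
\]
Stage $n$ passes Step~1 and returns \Unk. So some $S_k$ with $k\geq1$ contains a cube $R_k$
that does not belong to $\DD_n$ or is not contained in $|I_n|^\circ$. In both cases
$R_k\not\subseteq K$. Tracing back, we find cubes $R_i\in S_i$ with $R_{i+1}\in F_n(R_i)$ for
$1\leq i<k$.

Each $R_i$ is an infinite set, and so is $R_k\setminus K$, being non-empty and open in $R_k$.
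We can therefore choose \emph{distinct} points $y_0,y_1,\dots,y_k$ with $y_0=x_0$, with
$y_i\in R_i$ for $i\geq1$, and with $y_k\notin K$. By (F1), the points $f(y_i)$ and $y_{i+1}$
both lie in $|S_1|$ if $i=0$, and both lie in $|F_n(R_i)|$ if $1\leq i<k$. Hence
$\norm{y_{i+1}-f(y_i)}<\varepsilon$ for all $i<k$ with $y_i\in L_r$.

If $y_k\in L_r$, then $B(y_k,\varepsilon)$ contains a point outside $A$. Replace $y_k$ with
that point and put $m=k$. If $y_k\notin L_r$, put $m=k+1$ and $y_m=z$. In both cases
$y_0,\dots,y_{m-1}$ are distinct, $y_m\notin A$ or $y_m=z$, and
\begin{equation}\label{eq:jumps}
\norm{y_{i+1}-f(y_i)}<2\varepsilon\qquad\text{for all $i<m$ with $y_i\in L_r$.}
\end{equation}

Take $\delta>0$ so small that the balls $B(y_i,\delta)$ with $i<m$ are disjoint, and that those
centred outside $L_r$ miss $L_r$. Define
\[
g(x)=f(x)+\sum_{i<m}\max\Bigl\{0,\,1-\frac{\norm{x-y_i}}{\delta}\Bigr\}
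\bigl(y_{i+1}-f(y_i)\bigr).
\]
Then $g(y_i)=y_{i+1}$ for $i<m$, so $g^m(x_0)=y_m$. At a point $x\in L_r$ at most one summand
is non-zero, and its index satisfies $y_i\in L_r$. So \eqref{eq:jumps} gives
$\norm{g(x)-f(x)}<2\varepsilon$.
\end{proof}

We can now prove the main theorem. In its last item, \cite{Neumann25} allows different
sequences of sets for the escaping and the trapped perturbations. One sequence serves for both.

\begin{theorem}[{\cite[Theorem~15]{Neumann25}}]\label{thm:main}
Let $f\colon\R^d\to\R^d$ be continuous, let $A\subseteq\R^d$ be closed, and let $x_0\in A$. Run
the Point Escape Algorithm on arbitrary names of $f$, $A$, and $x_0$.
\begin{enumerate}
\item If it halts, its answer is correct.
\item It halts if $x_0$ escapes $A$ under $f$.
\item It halts if $f$ has a robust invariant $V\subseteq A^\circ$ with $f(x_0)\in V^\circ$.
\item If it does not halt, then there are continuous maps $g_n\to f$ and $h_n\to f$, and closed
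sets $A_n\to A$ containing $x_0$, such that for all $n$ the point $x_0$ escapes $A_n$ under
$g_n$ and is trapped in $A_n$ under $h_n$. If $A\neq\R^d$, one can take $A_n=A$ for all $n$.
\end{enumerate}
Consequently, the algorithm is a complete decision method for the Point Escape Problem.
\end{theorem}

\begin{proof}
Items 1 and 2 are Propositions~\ref{prop:correct} and~\ref{prop:escape}.

For item 3, let $M=V\cup\{x_0\}\subseteq A$. Then $f(M)$ is a compact subset of $V^\circ$.
Choose $\varepsilon>0$ such that $V$ contains every point within $2\varepsilon$ of $f(M)$,
choose $r$ with $M\subseteq L_r$, and choose $z\notin M$. Any map that is $2\varepsilon$-close
to $f$ on $L_r$ sends $M$ into $M$. Under such a map the orbit of $x_0$ neither leaves $A$ nor
visits $z$. By Lemma~\ref{lem:main}, the algorithm halts.

For item 4, let $n\geq1$. If $A\neq\R^d$, put $A_n=A$ and $h_n=f$; the point is trapped under
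$f$ by item~2. If $A=\R^d$, put $A_n=L_{n+\norm{x_0}}$ and $h_n=\pi_n\circ f$, where $\pi_n$
clamps each coordinate so as to retract $\R^d$ onto $A_n$. In both cases $A_n\to A$ and
$h_n\to f$, the point $x_0$ is trapped in $A_n$ under $h_n$, and $A_n$ is a proper subset of
$\R^d$ contained in $A$. Apply Lemma~\ref{lem:main} with $r=n$, $\varepsilon=1/n$, and any
$z\notin A_n$. The resulting maps $g_n$ converge to $f$, and $x_0$ escapes $A_n$ under $g_n$.

By item 1 the algorithm is a decision method. By item 4, an instance with a name on which it
fails to halt is not robust. So it is complete.
\end{proof}

The description of robustness by invariants, which is the main step in \cite{Neumann25}, is now
a by-product: \emph{an instance is robust and trapped if and only if $f$ has a robust invariant
$V\subseteq A^\circ$ with $f(x_0)\in V^\circ$.} Indeed, on a robust trapped instance the
algorithm answers \Trap, and the proof of Proposition~\ref{prop:correct} exhibits $V$.
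Conversely, such a $V$ traps the orbit and makes the algorithm halt, so the instance is robust.

\section{Conclusion and Future Work}

The Point Escape Algorithm is complete because each of its possible outcomes carries a witness.
The answer \Esc{} certifies that a finite piece of the orbit leaves $A$, and the answer \Trap{}
comes with a robust invariant. The answer \Unk{} on a fine grid comes with a path of cubes from
which an escaping perturbation can be written down.

The last step relies on the freedom to change a continuous map at finitely many points
independently. Rigid families, such as polynomials of a fixed degree, do not offer this
freedom. Our argument therefore does not address the question, raised in \cite{Neumann25}, of
which such families reduce to the Point Escape Problem with robustness preserved.

\appendix

\section{The Topology of the Encodings}\label{app:topology}

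This appendix justifies the standard facts stated in Section~\ref{sec:complete}. It does not
involve the algorithm.

\begin{proposition}
Fix a name of an instance $(f,A,x_0)$. Let $U_n$ be the set of instances that have a name
agreeing with it at all indices $j\leq n$. Then the sets $U_n$ are open and form a
neighbourhood base of $(f,A,x_0)$ in the topology of Section~\ref{sec:complete}. The map from
names to instances is thus continuous and open, so this topology is its final topology.
\end{proposition}

\begin{proof}
We claim that $U_n$ consists of the instances $(f',A',x')$ that satisfy
\[
x'\in|X_n|^\circ,\quad |I_n|\subseteq(A')^\circ,\quad |E_n|\cap A'=\emptyset,\quad
f'(Q)\subseteq|F_j(Q)|^\circ\ \text{ for $j\leq n$, $Q\in\DD_j$.}
\]
These conditions are necessary by Definition~\ref{def:names}. Conversely, assume that they
hold, and choose $s$ with $|I_n|\cup|E_n|\subseteq L_s$. Continue the prefix for $j>n$ as
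follows. Let $X'_j$ and $F'_j(Q)$ consist of the cubes of $\QD_j$ that meet $\{x'\}$ and
$f'(Q)$ respectively. Let $I'_j$ and $E'_j$ consist of the cubes of $\QD_j$ contained in
$L_{s+j}\cap(A')^\circ$ and $L_{s+j}\setminus A'$ respectively.

The cubes of $\QD_j$ that contain a point cover a neighbourhood of it. This gives (F1) and the
other requirements on interiors. A cube of $\QD_{j+1}$ that meets the interior of a union of
cubes of $\QD_j$ lies in that union. This gives (F2) and the nestedness of the $|X'_j|$. The
sets $|I'_j|$ and $|E'_j|$ increase by construction, and (F3) holds because $f'$ is continuous.
So we have a name of $(f',A',x')$, which proves the claim.

The displayed conditions are open and finite in number, so $U_n$ is open. On $U_n$ we have
$\norm{x'-x_0}\leq\diam|X_n|$, and $f'$ is within $\mu_n(r)$ of $f$ on $L_r$ once $2^n\geq r$.
Both bounds tend to $0$, the second by Lemma~\ref{lem:converge}. By \eqref{eq:compact}, each
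subbasic open set that contains $A$ contains $A'$ throughout $U_n$ when $n$ is large. Hence
every neighbourhood of $(f,A,x_0)$ contains some $U_n$.
\end{proof}

\end{document}
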